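# Round–Sample Trade-offs for Active Ranking from Noiseless Multi-wise Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of interaction are needed to realize the savings of $m$-wise comparisons in active ranking. Ren, Liu and Shroff showed that, with noiseless winner feedback, selecting the top $k$ of $n$ items takes $\Theta(\frac nm+k)$ comparisons and full ranking takes $\Theta(\frac{n\log n}{\log m})$. We prove lower bounds and matching upper bounds for randomized algorithms limited to $r$ rounds.

For top-$k$ selection, let $\ell$ be the $(r-2)$-fold logarithm of $\min\{\log k,n/k\}$. If $r\ge4$, $\ell\to\infty$ and $m\ge\frac nk\log\log k$, the optimal number of comparisons is $(1+o(1))k\ell/(\log 2)^2$. For every $m$, and every budget that is at least a large constant times $\frac nm+k$, we determine the least number of rounds within an additive constant. For full ranking, we determine the sample complexity up to absolute constants for all $n,m,r$, under both winner feedback and full-ranking feedback. In particular, within $O(\log n)$ rounds, winner comparisons of any size save only a constant factor over pairwise comparisons for full ranking.

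## 1 Introduction

### 1.1 Background and motivation

A multi-wise comparison presents up to $m$ items and returns their best item (winner feedback) or their order (full-ranking feedback). Ren, Liu and Shroff [15, 16] determined how many noiseless comparisons of either kind are needed for top-$k$ selection and for full ranking. Their bounds allow each comparison to depend on all earlier results.

Surveys and crowd-sourcing tasks, however, are issued in batches. Since the sample complexities in [16] are optimal in the noiseless case, the remaining room for improvement lies in attaining them with few batches. This paper shows how far that is possible.

Winner feedback has a specific obstacle: a comparison says nothing about the order of its losers. One good item can therefore hide another. A sequential learner removes the winner and asks again, but a batched learner must pay in advance to keep good items apart. We quantify this cost.

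### 1.2 Problem formulation

The items $[n]=\{1,\dots,n\}$ have an unknown ranking. We write $\operatorname{rk}(x)$ for the rank of $x$, with rank 1 the best. A comparison takes at most $m$ items, where $2\le m\le n$, and always returns the correct result. Top-$k$ selection asks for the unordered set of the best $k$ items, where $1\le k<n$.

In each *round*, an algorithm chooses a collection of comparisons and then sees all their results. An $r$-round algorithm with *budget* $Q$ may be randomized, and uses at most $r$ rounds and $Q$ comparisons in every execution. The $r$-round sample complexity is the least budget that gives success probability at least $\frac23$ on every ranking. Our algorithms stop and fail if they would exceed their budget or compare more than $m$ items.

Logarithms are natural unless a base is shown. We write $\log^{(j)}$ for the $j$-fold logarithm, with $\log^{(0)}x=x$, and $\log^*x$ for the least $j$ with $\log^{(j)}x\le1$. Throughout,
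$$L:=\min\{\log k,\ n/k\},\qquad \ell:=\log^{(r-2)}L,\qquad \beta:=(\log2)^2\approx0.4805 .$$

### 1.3 Main results

Table 1 summarizes the bounds for a given number of rounds. All proofs are in the supplementary material.

**Table 1:** Sample complexity from noiseless comparisons. The constants in $\Theta(\cdot)$ are absolute.

| Feedback | Problem | Unlimited rounds [15, 16] | $r$ rounds | Conditions |
|---|---|---|---|---|
| Winner | Top-$k$ | $\Theta(\frac nm+k)$ | $(1+o(1))\,k\ell/\beta$ | $r\ge4$, $\ell\to\infty$, $m\ge\frac nk\log\log k$ |
| Winner | Full ranking | $\Theta(\frac{n\log n}{\log m})$ | $\Theta(rn^{1+1/r})$ | $r\le\log_2n$ |
| | | | $\Theta\big(\frac{n\log n}{\log\min\{m,\,1+r/\log_2n\}}\big)$ | $r>\log_2n$ |
| Full-ranking | Top-$k$ | $\Theta(\frac nm)$ | $\Theta(\frac nm)$ | $r\ge4$ |
| Full-ranking | Full ranking | $\Theta(\frac{n\log n}{m\log m})$ | $\Theta(\rho n^{1+1/\rho}/m^2)$ | all $r$, with $\rho=\min\{r,\log_mn\}$ |

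Theorem 5 complements the first row by giving the number of rounds, within an additive constant, for every $m$. For example, when $m\ge n/k$, attaining the $O(\frac nm+k)$ bound takes $\log^*\min\{k,n/k\}\pm O(1)$ rounds.

## 2 Related works

When $m=2$, four rounds and $O(n)$ comparisons suffice for selection [7]. Sorting in $r\le\log n$ rounds needs $\Omega(rn^{1+1/r})$ comparisons on average [3], which matches the randomized algorithms of [4] for fixed $r$. Boppana [8] gave a short proof of this lower bound by counting acyclic orientations. Our Theorem 7 extends that idea to winner comparisons of arbitrary size. Sorted top-$k$ selection in rounds is studied in [9].

For full-ranking feedback, Beigel and Gill [5] obtained the optimal sorting bound with $O(\log_mn)$ rounds. Gelles, Lotker and Mallmann-Trenn [12] treated one and two rounds, and obtained $O(n^{3/2}/m^2+n/m)$ comparisons for two. Theorem 11 gives the trade-off for all $r$ by the same multi-pivot approach.

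For noiseless winner feedback, we know of no earlier round-dependent lower bounds beyond those obtained by simulating a comparison with $\binom m2$ pairwise comparisons. Our lower bounds do not lose this factor. Iterated logarithms occur in selection from *noisy* samples [1, 10] and in sparse set disjointness [17], and our algorithm uses the tower-type schedule familiar from those works.

The constant $1/\beta$ is known from Bloom filters [6] and two-stage group testing [13]. The use of a correlation inequality and Jensen's inequality in Lemma 12 comes from Mézard and Toninelli [13]; see also [2]. In cascaded group testing [14], a test returns the first defective item in an order chosen by the learner. Winner feedback differs in that the order is hidden and a winner is not labelled as belonging to the top $k$. The second step of our lower bound shows that locating this boundary costs a further round.

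## 3 Top-k selection from winner feedback

### 3.1 A given number of rounds

**Lower bound.** The following bound holds even when $m=n$.

**Theorem 1.** *For every $\epsilon>0$ there is an $\ell_0$ with the following property. If $r\ge4$ and $\ell\ge\ell_0$, then any $r$-round algorithm with winner feedback and budget $(1-\epsilon)k\ell/\beta$ finds the top-$k$ items of a uniformly random ranking with probability at most $\epsilon$.*

The proof first shows that many items lose all their comparisons in the first $r-1$ rounds. It then shows that the last round cannot determine on which side of the boundary these items lie.

**Upper bound.** We need accurate pivots early. The next lemma uses sampling in the manner of Floyd and Rivest [11]. Part (b) is the four-round result of [7], which we derive for completeness.

**Lemma 2.** *Fix $\eta>0$. On $N$ totally ordered objects, each of the following can be done with $O_\eta(N)$ pairwise comparisons and failure probability at most $\eta$.*

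*(a) Given $j\in[N/4,3N/4]$, name after one round an object within $O_\eta(N^{2/3})$ of position $j$, and after two rounds an object within $O_\eta(\sqrt N)$ of position $j$.*

*(b) Given $j\in[N]$, find the top $j$ objects and the $j$-th object in four rounds.*

Our algorithms maintain a *pool* $P$ and a set of *found* items. A pivot is always moved to the found set before it is used.

**Algorithm 1** Sift$(P,b,c,v)$. It takes one round, and the pivot $v$ is optional.

```
Draw c independent uniform partitions of P into b groups,
    with group sizes differing by at most one;
Compare every nonempty group, together with v if v is given;
Move every winner in P to the found set;
Discard from P all members of groups that lost to v;
```

**Algorithm 2** Collect$(P,\mu,\Lambda,j,w,v)$. It takes $j+1$ rounds, and needs $v$ only in the last.

```
y_1 ← log^(j) Λ;  μ_1 ← μ;
for t = 1, ..., j do
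    Sift(P, ⌈e² μ_t⌉, ⌈y_t⌉, w);
    y_(t+1) ← exp(y_t);  μ_(t+1) ← μ_t exp(−3 y_t / 2);
end for
Listing round:
    if Λ ≥ log k then Sift(P, ⌈e² μ_(j+1)⌉, ⌈Λ⌉, v);
    else compare each item of P with v;
    list the winners of this round other than v;
```

**Lemma 3.** *Let $0<\mu\le K\le2k$, $\Lambda\ge L$, $j\ge1$ and $y:=\log^{(j)}\Lambda\ge2$. Suppose that $w$ and $v$ have rank at most $K$, and that at most $\mu$ items of $P$ do. With probability $1-O(e^{-y/2})$, Collect uses $O(\mu y+k+\Lambda)$ comparisons, each on at most $\lceil|P|/(2\mu)\rceil+1$ items, and lists exactly the items that remain in the pool after round $j$ and beat $v$.*

The full algorithm spends almost all of its budget in the first round.

**Algorithm 3** Round-limited Multi-wise Select (RMSelect).

```
K ← k + ⌈k^(3/4)⌉;
Round 1: Sift([n], ⌈K / log 2⌉, ⌈(1 + ε/2) ℓ / log 2⌉) without a pivot;
Alongside rounds 1 and 2, find pivots (Section A.4):
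    w with k < rk(w) ≤ K, known after round 1;
    u, v with rk(u) ≤ k < rk(v) ≤ rk(u) + O_ε(√k), known after round 2;
Rounds 2 to r−1: Collect(P, K exp(−ℓ), L, r−3, w, v);
Also in round r−1: run the listing round with u on the same pool,
    and compare every found item with u and with v;
T ← the found or listed items that equal or beat u;
W ← the found or listed items strictly between u and v;
Round r: compare all pairs in W;
return T and the best k − |T| items of W;
```

**Theorem 4.** *For every $\epsilon>0$ there is an $\ell_0$ with the following property. If $r\ge4$, $\ell\ge\ell_0$ and $m\ge\frac nke^\ell$, then RMSelect finds the top-$k$ items with probability at least $1-\epsilon$, using $r$ rounds and budget $(1+\epsilon)k\ell/\beta$.*

Since $e^\ell\le\log\log k$, Theorems 1 and 4 give the first row of Table 1. For example, if $k\to\infty$, $n\ge k\log k$ and $m\ge\frac nk\log\log k$, the four-round sample complexity is $(2.081\ldots+o(1))\,k\log\log\log k$.

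### 3.2 A given budget

The next theorem places no restriction on $m$ or $k$.

**Theorem 5.** *There is an absolute constant $C$ with the following property. Let $Q\ge C(\frac nm+k)$, and let $J$ be the least $j\ge0$ with $\log^{(j)}L\le Q/k$. The least number of rounds for top-$k$ selection from winner feedback with budget $Q$ lies between $J-1$ and $J+11$.*

Randomization is essential here. By the following proposition, a deterministic algorithm with budget $O(k)$ needs $k$ rounds once $n$ is large enough.

**Proposition 6.** *A deterministic algorithm that always finds the top-$k$ items from winner feedback in fewer than $k$ rounds needs budget at least $\log_2(n/k)$.*

## 4 Full ranking from winner feedback

Define
$$f(n,m,r):=\begin{cases}rn^{1+1/r},& r\le\log_2n,\\[2pt] \dfrac{n\log n}{\log\min\{m,\ 1+r/\log_2n\}},& r>\log_2n.\end{cases}$$

**Lower bound.** The results of a round are determined by how often each item wins, however large the compared sets are. This limits the information that a round can provide.

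**Theorem 7.** *For all $2\le m\le n$ and $r\ge1$, full ranking from winner feedback in $r$ rounds needs $\Omega(f(n,m,r))$ comparisons.*

**Upper bound.** We first sort with full-ranking feedback on $g$ items, and then simulate this feedback by winner comparisons.

**Algorithm 4** Round-limited Multi-wise Sort$(g,T)$ (RMSort).

```
s ← ⌈2 n^(1/T)⌉;  start with the single bucket [n];
for t = 1, ..., T do, for all buckets B in parallel
    if t = T or |B| ≤ s then make every item of B a pivot;
    else choose s distinct pivots uniformly from B;
    Learn the order of every item–pivot pair in B by g-wise comparisons;
    Split B into the single pivots and the intervals that they delimit;
end for
```

**Lemma 8.** *For $2\le g\le n$ and $T\ge1$, RMSort finds the full ranking in $T$ rounds with $O(Tn(g+n^{1/T})/g^2)$ full-ranking comparisons in expectation.*

**Theorem 9.** *For all $2\le m\le n$ and $r\ge1$, full ranking from winner feedback can be done in $r$ rounds with $O(f(n,m,r))$ comparisons.*

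Thus, for $r=O(\log n)$, larger comparisons save only a constant factor. As $m$ grows, the full $\log m$ saving of [15] needs $m^{\Omega(1)}\log n$ rounds.

## 5 Top-k selection from full-ranking feedback

One full-ranking comparison performs $\lfloor m/2\rfloor$ pairwise comparisons at once. Hence the obstacle of Section 3 disappears.

**Proposition 10.** *For $r\ge4$, the $r$-round sample complexity of top-$k$ selection from full-ranking feedback is $\Theta(\frac nm)$.*

## 6 Full ranking from full-ranking feedback

The tools of Section 4 also settle this case. In particular, $\lceil\log_mn\rceil$ rounds attain the unrestricted bound.

**Theorem 11.** *Let $2\le m\le n$, $r\ge1$ and $\rho=\min\{r,\log_mn\}$. The $r$-round sample complexity of full ranking from full-ranking feedback is $\Theta(\rho n^{1+1/\rho}/m^2)$.*

## 7 Conclusion

This paper studied the adaptivity needed by noiseless multi-wise comparisons. For full ranking, we obtained the trade-off up to constant factors under both feedback models. For top-$k$ selection from winner feedback, we obtained the number of rounds within an additive constant for budgets at least $C(\frac nm+k)$, and the leading constant under the conditions in Table 1. We have not determined the complexity of top-$k$ selection for $r\le3$, or its leading constant when $m<\frac nke^\ell$ or $\ell$ is bounded.

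# Supplementary Material

## A Proofs

### A.1 Proof of Theorem 1

We may assume that $\epsilon\le\frac1{10}$ and, by fixing its coins, that the algorithm is deterministic. It suffices to show that the success probability tends to zero along any sequence of instances with $\ell\to\infty$. The number $r$ may vary along the sequence.

Along such a sequence, $L$, $k$ and $n/k$ tend to infinity. Eventually $r\le\log k$, and $Q:=(1-\epsilon)k\ell/\beta$ satisfies $k\le Q\le k\log k$.

Give the items independent $\operatorname{Exp}(1)$ values $U_x$, with smaller values ranking higher. The resulting ranking is uniform. We use the following lemma, which is proved in Section A.12.

**Lemma 12.** *Fix $\gamma>\beta$ and let $L$ be sufficiently large. Take at most $Q$ subsets of a set of $N$ items, and suppose that*
$$Q\ge e^L,\qquad 0<\theta\le1/L,\qquad \lambda:=\frac{Q}{N\theta}\le\sqrt L.$$
*Mark the items independently with probability $1-e^{-\theta}$. Call an item shielded if it is unmarked and each of the subsets containing it has a marked item. With probability at least $1-Q^{-1/2}$, at least $\frac12Ne^{-\gamma\lambda}$ items are shielded.*

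**Step 1: a large pool survives $r-1$ rounds.** Put $\gamma=(1+\frac\epsilon8)\beta$ and $\gamma'=(1+\frac\epsilon4)\beta<\frac12$. Define
$$\theta_1=\Big(1-\frac\epsilon2\Big)\frac kn,\qquad \theta_t=\frac{\epsilon}{2^{t+1}}\frac kn\quad(t\ge2),\qquad \tau_t=\sum_{i\le t}\theta_i\le\Big(1-\frac\epsilon4\Big)\frac kn,$$
$$N_0=n,\qquad \lambda_t=\frac{Q}{N_{t-1}\theta_t},\qquad N_t=\Big\lceil\tfrac12N_{t-1}e^{-\gamma\lambda_t}\Big\rceil .$$
Since $\lambda_t\ge Q/k\to\infty$ and $\theta_t/\theta_{t+1}\le8/\epsilon$, we have
$$\lambda_{t+1}\le\frac{16}{\epsilon}\lambda_te^{\gamma\lambda_t}\le e^{\gamma'\lambda_t}.\tag{1}$$
Also $\lambda_1\le(1-\frac\epsilon2)\ell/\beta$, so $\gamma'\lambda_1\le\ell$. By (1), $\lambda_t\le\log^{(r-1-t)}L$ for $2\le t\le r-2$. In particular $\lambda_{r-2}\le\log L$, and $\gamma'<\frac12$ then gives $\lambda_{r-1}\le\sqrt L$. Thus $\lambda_t\le\sqrt L$ for all $t\le r-1$, and
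$$N_{r-1}=\frac{Q}{\lambda_r\theta_r}\ge\frac n{\lambda_r}\ge ne^{-\sqrt L}\ge nk^{-0.05}.\tag{2}$$

We reveal information gradually, so that after round $t$ there is a pool $P_t$ of $N_t$ items with two properties:

- Given the revealed information, the values in $P_t$ are independent copies of $\tau_t+\operatorname{Exp}(1)$.
- All other values are revealed, and the results of rounds $1,\dots,t$ are the same for every choice of pool values above $\tau_t$.

Start with $P_0=[n]$ and $\tau_0=0$. The sets compared in round $t\le r-1$ are determined by the revealed information. Mark the items of $P_{t-1}$ with value at most $\tau_t$, and apply Lemma 12 to the intersections of the compared sets with $P_{t-1}$.

Except with probability $Q^{-1/2}$, there are at least $N_t$ shielded items. Let $P_t$ be the first $N_t$ of them in index order. Reveal the marks and all values outside $P_t$. The first property follows from memorylessness, since $P_t$ depends only on the marks. For the second, a compared set that meets $P_t$ contains a marked item, which beats all of $P_t$.

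The construction therefore reaches round $r-1$ with probability at least $1-rQ^{-1/2}=1-o(1)$. Assume that it does. Write $\mathcal F$ for the revealed information, and $P,N,\tau$ for $P_{r-1},N_{r-1},\tau_{r-1}$.

**Step 2: the last round does not resolve the boundary.** Let $V$ be the $k$-th smallest value, and put
$$\theta=\frac{\epsilon k}{8n},\qquad h=\frac{k^{0.1}}n,\qquad D=\lceil2k^{0.1}\rceil .$$
We define three events, each of probability $1-o(1)$.

Let $\mathcal G_1$ be the event that $[V-h,V+h]\subseteq[\tau+\theta,1]$ and that all items with values in $[V-h,V+h]$ have ranks in $[k-D,k+D]$. Unconditionally, the gaps between consecutive order statistics are independent exponentials with means $1/(n-i)$. By Chebyshev's inequality, $V=(1+o(1))k/n$ in probability, and the $D$ gaps on either side of $V$ sum to $(2+o(1))h$. Since $\tau+\theta\le(1-\frac\epsilon8)k/n$, we get $\mathbb P\{\mathcal G_1\}\to1$.

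Call a set $S$ of the last round *critical* if

- its winner has value $a\in[\tau+\theta,1]$ and rank in $[k-D,k+D]$, and
- some item of $S\cap P$ has value in $(a,a+h]$.

Let $\mathcal G_2$ be the event that no set is critical. Condition on $\mathcal F$ and let $s=|S\cap P|$. We have $\mathbb P\{a\ge\tau+\theta\}\le e^{-s\theta}$, which is at most $e^{-N\theta/2}$ if $s>N/2$.

Suppose that $s\le N/2$. Given the winner and its value $a\ge\tau+\theta$, the other pool items of $S$ have law $a+\operatorname{Exp}(1)$. So the probability that $a\ge\tau+\theta$ and one of them lies in $(a,a+h]$ is at most $she^{-s\theta}\le h/\theta$.

Now also condition on all values in $S$, with $a\in[\tau+\theta,1]$. The rank of the winner is a constant plus a $\operatorname{Bin}(N-s,1-e^{-(a-\tau)})$ variable. This variable has variance $\Omega(N\theta)$, so each of its point probabilities is $O((N\theta)^{-1/2})$. By (2), $N\theta\ge\epsilon k^{0.95}/8$. Therefore
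$$\mathbb P\{\mathcal G_2^c\mid\mathcal F\}\le Q\left(e^{-N\theta/2}+O\Big(\frac{hD}{\theta\sqrt{N\theta}}\Big)\right)=O_\epsilon(k^{-0.275}\log k)=o(1).$$

Let $Y$ count the pool items with values in $(V,V+h)$, and let $\mathcal G_3=\{Y\ge k^{0.04}\}$. Each pool value exceeds 1 with probability at least $1/e$. Together with $\mathcal G_1$, this shows that with probability $1-o(1)$, we have $V\ge\tau$ and at least $N/3$ pool items lie outside the top $k$. Given $\mathcal F$ and the identities and values of the top $k$, these pool items are independent copies of $V+\operatorname{Exp}(1)$. Then $Y$ is binomial with mean at least $\frac N3(1-e^{-h})\ge k^{0.05}/4$. Hence $\mathbb P\{\mathcal G_3\}\to1$.

**Step 3: moving one item across the boundary.** Condition on $\mathcal F$. For $x\in P$, let $E_x$ be the set of pool value vectors for which $\mathcal G_1\cap\mathcal G_2$ holds, the output is correct, and $U_x\in(V,V+h)$. Let $E'_x$ be the image of $E_x$ under the map that lowers $U_x$ by $h$.

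The lowered value still exceeds $\tau$. So the map multiplies the conditional density by $e^h$, and it preserves the results of the first $r-1$ rounds. A result of the last round changes only if $x$ overtakes a winner with value in $[U_x-h,U_x)\subset(V-h,V+h)$. By $\mathcal G_1$, that set would be critical, which $\mathcal G_2$ excludes. The output is therefore unchanged.

However, $x$ has entered the top $k$. On $E_x'$, it is the unique top-$k$ item missing from the output. Thus the sets $E'_x$ are disjoint, and
$$k^{0.04}\,\mathbb P\{\text{correct},\mathcal G_1,\mathcal G_2,\mathcal G_3\mid\mathcal F\}\le\sum_{x\in P}\mathbb P\{E_x\mid\mathcal F\}\le\sum_{x\in P}\mathbb P\{E'_x\mid\mathcal F\}\le1 .$$
The success probability is at most $k^{-0.04}+o(1)$. □

### A.2 Proof of Lemma 2

For bounded $N$, compare all pairs. Otherwise let $a$ be a large constant depending on $\eta$, let $N$ be large compared with $a$, and put $q=N^{1/3}$.

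**Part (a).** Form samples $A$ and $B$ by including each object independently with probabilities $1/q$ and $1/q^2$, respectively. Let $H(i)$ be $q$ times the number of objects of $A$ in the first $i$ positions. Then $H(i)-i$ has independent centered increments of variance at most $q$. With probability $1-O(1/a)$, all of the following hold, the first two by Kolmogorov's maximal inequality:

1. $|H(i)-i|\le aq^2$ for all $i$.
2. $|H(i)-H(i')-(i-i')|\le aq^{3/2}$ for all $i,i'$ within $8aq^2$ of $j$.
3. $B$ has an object within $aq^2$ of each of the positions $j\pm5aq^2$.
4. $|A|\le2q^2$ and $|B|\le2q$.

In round 1, compare all pairs in $A\times B$. This uses at most $4N$ comparisons and reveals $H$ at every object of $B$. By items 1 and 3, we can choose $z^\pm\in B$ whose $H$-values are within $2aq^2$ of $j\pm5aq^2$. Their positions $p^\pm$ satisfy
$$2aq^2\le j-p^-\le8aq^2,\qquad 2aq^2\le p^+-j\le8aq^2 .$$
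Name $z^-$ after this round.

The set $A'$ of objects of $A$ with positions in $(p^-,p^+]$ is now known, and $|A'|\le17aq$ by item 2. In round 2, compare $z^-$ with every object to learn $p^-$, and compare all pairs in $A'$.

Let $s=\lceil(j-p^-)/q\rceil$. Item 2 gives $q|A'|\ge p^+-p^--aq^{3/2}\ge qs$, so $A'$ has an $s$-th best object. Name it. Its position $i$ satisfies $H(i)-H(p^-)=qs$, and hence $|i-j|\le aq^{3/2}+q\le2a\sqrt N$.

**Part (b).** Add dummy objects of known order above and below, so that the target has position $2N$ among $4N$ objects. Apply (a) twice in parallel, to positions a sufficiently large multiple of $\sqrt N$ above and below the target. This brackets the target between two objects at distance $O_\eta(\sqrt N)$. Compare every object with both in round 3, and compare all pairs between them in round 4. □

### A.3 Proof of Lemma 3

Call an item *good* if its rank is at most $K$. Consider Sift with a good pivot, on a pool with at most $\mu_t$ good items. An item remains only if, in every partition, another member of its group wins. That member beats the pivot and is therefore good. Two given items share a group with probability at most $1/b$. So each item remains with probability at most
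$$(\mu_t/b)^c\le e^{-2y_t}.\tag{3}$$

We claim that before round $t$ the pool has at most $\mu_t$ good items and at most $|P|\mu_t/\mu$ items in all, where $P$ denotes the initial pool. This holds for $t=1$. By (3) and Markov's inequality, round $t$ preserves the claim except with probability $2e^{-y_t/2}$. These probabilities sum to $O(e^{-y/2})$.

The claim gives the stated bound on the comparison sizes. Since $\mu_t\le\mu y_t^{-3/2}$ for $t\ge2$, all calls of Sift together use at most
$$\sum_{t=1}^{j+1}(e^2\mu_t+1)(y_t+1)=O(\mu y+\Lambda)$$
comparisons.

It remains to check the listing round. If $\Lambda\ge\log k$, then by (3) some good item remains with probability at most $2ke^{-2\Lambda}\le2e^{-\Lambda}$. An item that beats $v$ is good and can leave the pool only by winning. Conversely, every listed item beats $v$. So the list is correct.

If $\Lambda<\log k$, then $\Lambda\ge L$ implies $\Lambda\ge n/k$. The pool has at most $n\Lambda^{-3/2}\le k$ items, so the direct comparisons cost at most $k$. □

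### A.4 Proof of Theorem 4

As in Section A.1, we fix $\epsilon$ and let $\ell\to\infty$.

**The pivots.** Form $k$ independent *bags*, each consisting of $g=\lceil n/k\rceil$ uniform draws from $[n]$ with replacement. Order the bags by their best items, breaking ties by index. One winner comparison on the union of two bags determines their order, and $2g\le m$. In round 1 we also compare each bag alone, to learn its best item.

Let $G(i)$ count the bags whose best item has rank at most $i$. It is binomial with parameters $k$ and $F(i)=1-(1-i/n)^g$, so its standard deviation is at most $\sqrt k$. Uniformly for $|i-k|\le\lceil k^{3/4}\rceil$, we have $F(i)\to1-1/e$ and $kF'(i)\to1/e$. Hence, for $i<i'$ in this range,
$$\mathbb EG(i')-\mathbb EG(i)\ge(i'-i)/3 .$$

The best item of the $j$-th bag has rank in $(i,i']$ exactly when $G(i)<j\le G(i')$. Apply Lemma 2(a) to the bags, aiming at the midpoint of $\mathbb EG(i)$ and $\mathbb EG(i')$. By Chebyshev's inequality, this gives an item with rank in $(i,i']$ except with probability $\epsilon/6$. It does so after one round if $i'-i\ge k^{3/4}$, and after two rounds if $i'-i\ge d:=\lceil A\sqrt k\rceil$, where $A=A(\epsilon)$ is large enough.

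Use the intervals $(k,K]$, $(k-d,k]$ and $(k,k+d]$ in parallel to obtain $w$, $u$ and $v$. The cost is $O_\epsilon(k)$.

**Round 1.** Let $b$ and $c$ be the parameters of the first Sift. Its groups have at most $\lceil n/b\rceil\le m$ items, and it uses
$$bc=(1+\epsilon/2+o(1))\,k\ell/\beta$$
comparisons. An item among the top $K$ wins whenever its group contains no other such item. In one partition this has probability at least
$$\Big(1-\frac K{n-n/b}\Big)^{n/b}=\frac12-o(1),$$
because $K/n\to0$, $b\to\infty$ and $K/b\to\log2$. The item therefore remains with probability at most $(\frac12+o(1))^c\le e^{-(1+\epsilon/4)\ell}$. By Markov's inequality, with probability $1-o(1)$ at most $\mu=Ke^{-\ell}$ of the top $K$ items remain.

We also bound the number of distinct winners. At most $k\sqrt\ell$ of them have rank at most $k\sqrt\ell$. Each group has at least $n/(2k)$ items, so its winner has a larger rank with probability at most $\exp(-\lfloor k\sqrt\ell\rfloor/(2k))=o(1)$. Thus, with probability $1-o(1)$, this Sift finds $o(k\ell)$ items.

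**Later rounds.** Lemma 3 applies with $y=\log^{(r-3)}L=e^\ell$. Collect and the additional listing round use $O(\mu e^\ell+k+L)=O(k)$ comparisons and fail with probability $o(1)$. Their comparisons have size at most $\lceil ne^\ell/(2K)\rceil+1\le m$. The pivots $u,v$ are available in time because $r-1\ge3$.

Apart from the pivots, items found in rounds $2,\dots,r-2$ beat $w$, so there are at most $K$ of them. Comparing all found items with $u$ and $v$ therefore costs $o(k\ell)$. Finally, $|W|\le2d$, so round $r$ costs $O_\epsilon(k)$. The total is at most $(1+\epsilon)k\ell/\beta$.

**Correctness.** An item discarded before round $r-1$ lost to $w$, so it is not in the top $k$. Hence $T$ consists of all items with rank at most $\operatorname{rk}(u)$, and $W$ contains all the other top-$k$ items. The output is correct except with probability $\epsilon/2+o(1)$. □

### A.5 Proof of Theorem 5

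**Lower bound.** At least one round is needed, which settles $J\le2$. If $J\ge3$, take $r=J+1\ge4$. Then $\ell=\log^{(J-1)}L>Q/k\ge C$, so $Q<k\ell<0.9k\ell/\beta$. For large $C$, Theorem 1 with $\epsilon=0.1$ shows that $r$ rounds do not suffice.

**Upper bound.** Let $b=\max\{\lceil n/(m-1)\rceil,100k\}$. We use Lemma 2(b) with $\eta=0.01$. If $b\ge n$, apply it directly to $[n]$.

Otherwise, partition $[n]$ uniformly into $b$ groups of nearly equal size, and find their winners in one round. In four more rounds, find the best $k$ winners and the $k$-th best winner $w$. Clearly $\operatorname{rk}(w)\ge k$. Each of the top $2k$ items fails to win with probability at most $2k/b\le0.02$. By Markov's inequality, with probability at least $0.96$ at least $k$ of them win, and then $\operatorname{rk}(w)\le2k$.

Every item that beats $w$ lies in one of the $k$ selected groups. Let $P$ be the non-winners of these groups, so $|P|\le k(m-1)$. Run Collect with
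$$K=\mu=2k,\qquad \Lambda=\max\{L,\log C\},\qquad j=J+1,\qquad v=w.$$
The definition of $J$ gives $\log^{(J)}\Lambda\in[\log C,Q/k]$. Hence $\log\log C\le y\le\log(Q/k)$ in Lemma 3. The comparisons have size at most $\lceil(m-1)/4\rceil+1\le m$, and the failure probability is at most $0.01$ for large $C$.

We now know the set of all items with rank at most $\operatorname{rk}(w)$. Select its top $k$ in four more rounds. The total number of rounds is $1+4+(J+2)+4=J+11$. For large $C$, the number of comparisons is
$$O\Big(\frac nm+k\log\frac Qk+\Lambda\Big)=O\Big(\frac{Q\log C}{C}\Big)\le Q. \qquad\square$$

### A.6 Proof of Proposition 6

Suppose that the algorithm has $r<k$ rounds and budget $Q<\log_2(n/k)$. An adversary keeps a set $X$ of items with consecutive ranks and undecided internal order. Initially $X=[n]$.

The $q$ sets of a round divide $X$ into at most $2^q$ classes by membership pattern. The adversary replaces $X$ by a largest class, and ranks the other classes just below it in any order. It then removes one item from $X$ and ranks that item just above $X$. Every set of this round that meets $X$ contains the promoted item, so all results are determined.

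Let $X_t$ be the set after round $t$. Since $|X_{t+1}|+t+1\ge(|X_t|+t)2^{-q}$, we always have $|X_t|+t\ge n2^{-Q}>k$. In particular, $X_t$ is nonempty. At the end, exactly $k-r\ge1$ top-$k$ items lie in $X_r$, and $|X_r|>k-r$. The top-$k$ set is therefore undetermined. □

### A.7 Proof of Theorem 7

We may assume that $n$ is large, since otherwise $f=O(1)$ and at least one comparison is needed. Fix the coins so that the algorithm is correct on at least $\frac23n!\ge(n/e)^n$ rankings. These rankings produce distinct transcripts.

Consider a round with compared sets $\mathcal S$. Suppose that two rankings $\pi,\pi'$ give each item the same number of wins in this round. Writing $x_S,x'_S$ for their winners on $S$, we have
$$\sum_{S\in\mathcal S}\operatorname{rk}_\pi(x_S)=\sum_{S\in\mathcal S}\operatorname{rk}_\pi(x'_S).$$
Each term on the left is at most the corresponding term on the right. So $x_S=x'_S$ for every $S$.

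By induction on the rounds, the transcript is determined by the $nr$ win counts, one for each item and round. These counts sum to at most the budget $Q$. Thus $(n/e)^n\le\binom{Q+nr}{nr}$. With $d=Q/n$, the bound $\binom ab\le(ea/b)^b$ gives
$$\frac ne\le\big(e(1+d/r)\big)^r\qquad\text{and}\qquad\log\frac ne\le d\log\big(e(1+r/d)\big).\tag{4}$$

Let $z=\max\{1,r/\log_2n\}$ and $d_0=c\log_2n/\log(1+z)$, where $c\in(0,1)$ is a small absolute constant. Then $1+r/d_0\le(1+z)^2/c$, so
$$d_0\log\big(e(1+r/d_0)\big)\le c\Big(2+\frac{1+\log(1/c)}{\log2}\Big)\log_2n<\log\frac ne .$$
The last expression in (4) increases with $d$. Hence $d\ge d_0$.

If $r\le\log_2n$, this gives $d=\Omega(r)$. The first inequality in (4) gives $d+r\ge rn^{1/r}/e^2$. Together they imply $d=\Omega(rn^{1/r})$.

If $r>\log_2n$, we also use that there are at most $m^Q$ transcripts, so $d\ge\log(n/e)/\log m$. Combining this with $d\ge d_0$ completes the proof. □

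### A.8 Proof of Lemma 8

The last round sorts every bucket, so the output is correct.

Buckets of size at most $g$ can be packed whole into at most $2n/g+1$ comparisons per round. For a larger bucket $B$ with $p$ pivots, cut both $B$ and its pivot set into blocks of at most $\lfloor g/2\rfloor$ items. Comparing the union of every item block with every pivot block takes $O(|B|(g+p)/g^2)$ comparisons.

Each of the first $T-1$ rounds therefore costs $O(n(g+s)/g^2)$. The last round costs $O(n/g+\Phi/g^2)$, where $\Phi$ counts the pairs that still share a bucket.

Take a uniform pair in a bucket that receives $s$ random pivots. The pair stays together only if neither item is a pivot and the two are adjacent among these $s+2$ items. Given that neither is a pivot, this has probability $2/(s+2)\le n^{-1/T}$ by symmetry. Hence $\mathbb E\Phi\le n^{2-(T-1)/T}=n^{1+1/T}$, and the bound follows. □

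### A.9 Proof of Theorem 9

It suffices to bound the expected cost, since we can stop at three times that bound. If $r\le\log_2n$, use Lemma 8 with $g=2$ and $T=r$.

Otherwise, put
$$g=\min\big\{m,\ 1+\lfloor r/\lceil\log_2n\rceil\rfloor\big\}\ge2,\qquad T=\lceil\log_gn\rceil .$$
RMSort uses $O(Tn/g)$ full-ranking comparisons in expectation. Simulate each by at most $g-1$ successive winner comparisons, removing the winner each time. This takes at most $(g-1)T\le r$ rounds and $O(Tn)=O(n\log n/\log g)$ comparisons. Since $\log g=\Theta(\log\min\{m,1+r/\log_2n\})$, the theorem follows. □

### A.10 Proof of Proposition 10

**Lower bound.** With budget at most $n/(10m)$, at most $n/10$ items are ever compared. Under a uniform ranking, the ranks of these items, in order of first use, are sampled uniformly without replacement. With probability at least $0.8$, the items of ranks $k$ and $k+1$ are therefore both unused. Exchanging them preserves the transcript and changes the answer. The error probability is at least $0.4$.

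**Upper bound.** Run Lemma 2(b), and pack the pairwise comparisons of each round $\lfloor m/2\rfloor$ at a time. This uses $O(n/m)$ comparisons. □

### A.11 Proof of Theorem 11

**Lower bound.** If $r\le\log_mn$, simulate each comparison by at most $\binom m2$ pairwise comparisons in the same round. Theorem 7 for pairwise comparisons gives $Qm^2=\Omega(rn^{1+1/r})$. If $r>\log_mn$, counting transcripts gives $(m!)^Q\ge\frac23n!$, so $Q=\Omega(\frac nm\log_mn)$. This is the stated bound, because $n^{1/\rho}=m$.

**Upper bound.** Apply Lemma 8 with $g=m$ and $T=\lceil\rho\rceil\le r$, and stop at three times the bound on the expected cost. We have $T\le2\rho$ and $m+n^{1/T}\le2n^{1/\rho}$, which gives the claim. □

### A.12 Proof of Lemma 12

All $o(1)$ terms refer to $L\to\infty$ and are uniform in the other parameters.

**Trimming.** Put $s_0=2\log Q/\theta$ and $d=(\log Q)^3$. Except with probability $Q\cdot Q^{-2}$, every set with more than $s_0$ items contains a marked item. Drop these sets.

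Call an item *heavy* if it lies in more than $d$ of the remaining sets. The number of heavy items is at most
$$Qs_0/d=2\lambda N/(\log Q)^2\le2NL^{-3/2}.$$
Delete the heavy items from all sets. Let $X$ consist of the items that are not heavy and do not form a singleton set in the trimmed family. Since $Q=\lambda\theta N\le N/\sqrt L$, we have $|X|=(1-o(1))N$.

Let $Z$ count the items of $X$ that are shielded for the trimmed family. If every dropped set has a marked item, these items are also shielded for the original family.

**Expectation.** Let $\phi(y)=-\log(1-e^{-y})$. For $x\in X$, the events that $S\setminus\{x\}$ contains a marked item are increasing in the marks. Harris's inequality gives
$$\mathbb P\{x\text{ is shielded}\}\ge\exp\Big(-\theta-\sum_{S\ni x}\phi\big(\theta(|S|-1)\big)\Big).$$

With $p=e^{-y}$, we have $y\phi(y)=\log p\,\log(1-p)\le\beta$. Indeed, this function of $p$ is symmetric about $\frac12$, and its derivative has the sign of $(1-p)\log(1-p)-p\log p$. The latter is concave on $[0,\frac12]$ and vanishes at both ends, so it is nonnegative there.

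Since $\phi$ is decreasing and $\theta\phi(\theta)=o(1)$, it follows that
$$\sum_{x\in X}\sum_{S\ni x}\phi\big(\theta(|S|-1)\big)\le\sum_{|S|\ge2}|S|\,\phi\big(\theta(|S|-1)\big)\le Q\Big(\frac\beta\theta+\phi(\theta)\Big)=(\beta+o(1))\lambda N .$$
By Jensen's inequality,
$$\mathbb EZ\ge e^{-\theta}|X|e^{-(\beta+o(1))\lambda}\ge\tfrac34Ne^{-\gamma\lambda}.$$

**Concentration.** Changing one mark changes $Z$ by at most $1+ds_0\le3(\log Q)^4/\theta$. Each mark has variance at most $\theta$, so the Efron–Stein inequality gives $\operatorname{Var}Z\le9N(\log Q)^8/\theta$. By Chebyshev's inequality and $\lambda\le\sqrt{\log Q}$,
$$\mathbb P\Big\{Z<\tfrac12Ne^{-\gamma\lambda}\Big\}\le\frac{144\,\lambda e^{2\gamma\lambda}(\log Q)^8}{Q}\le Q^{-1+o(1)}.$$
Adding the probability $1/Q$ from trimming, the total failure probability is at most $Q^{-1/2}$ for large $L$. □
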